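# A short proof of the a priori estimate for pressure-robust Stokes control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merdon and Wollner bounded the error of a fully pressure-robust discretization of the distributed Stokes control problem without control or state constraints. This note gives a simpler proof. Once state and rescaled adjoint are joined into one complex field, the scheme is the single equation $(1-i\kappa\Pi^\star\Pi)y_h=\Pi^\star F$, where $\Pi$ is the reconstruction operator and $\kappa$ is real. For solutions with square-integrable Laplacians, the estimate follows with its original constants from one subtraction and the theorem of Pythagoras. Under $H^2$-regularity and the usual approximation assumptions, a duality argument without pressures gives the order of the remaining consistency term. One Sobolev index in the original preprint has to be corrected, as an example shows.

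## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain. In a stationary Stokes flow with viscosity $\nu>0$ and force $g$, the velocity $u\in V:=H^1_0(\Omega;\mathbb R^n)$ and the pressure $p\in Q:=L^2_0(\Omega)$ satisfy

$$
\nu(\nabla u,\nabla\varphi)+(p,\operatorname{div}\varphi)=(g,\varphi)\quad\forall\varphi\in V,\qquad \operatorname{div}u=0 .
$$

Adding a gradient to $g$ leaves $u$ unchanged. Many inf-sup stable mixed methods lose this invariance, and their velocity error then depends on the pressure [7]. Linke's remedy [11] is to test the force with $\Pi\varphi_h$, where $\Pi$ turns discretely divergence-free fields into divergence-free ones.

This note concerns the control problem

$$
\min_{q\in L^2(\Omega;\mathbb R^n)}\ \tfrac12\|u-u^{\rm d}\|^2+\tfrac\alpha2\|q\|^2
\quad\text{where $u$ is the Stokes velocity for } g=f+q, \tag{P}
$$

with $\alpha>0$ and $f,u^{\rm d}\in L^2(\Omega;\mathbb R^n)$. Classical mixed methods for Stokes control are analysed in [15]. Merdon and Wollner [13] observed that a pressure-robust method needs $\Pi$ in the cost functional as well as in the state equation. Their main result, [13, Lemma 4.1], is a pressure-independent error bound for this method. The approach has since been extended to a posteriori estimates [9], Stokes–Darcy flow [10] and Navier–Stokes flow [14].

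The proof in [13] tests the state and adjoint equations separately, splits the two coupling terms, cancels the mixed products and estimates the rest in pairs. Here these steps are replaced by one identity, (4.4) below. It expresses the sum of the two consistency errors as $(1-i\kappa\Pi^\star\Pi)$ applied to the error, and this operator cannot shorten a vector.

For the convergence order, [13] quotes an $L^2$ estimate for the Stokes projection, whose usual proof involves a dual pressure and its approximation. Here duality is applied to the error of the *reconstructed* projection. That field is divergence-free, so no dual pressure appears.

The ingredients are known. The rescaling of the adjoint and the resulting skew-symmetry of the coupling are in Gaspoz, Kreuzer, Veeser and Wollner [4, Remark 2.5], and the same skew-symmetry causes the cancellation in [13]. The equivalence of such block systems with complex symmetric ones is standard in work on iterative solvers [1, 2]. The duality argument is that of Aubin and Nitsche, which was used with reconstructions in [3, 12]. The contribution of this note is the shorter derivation obtained by combining them.

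Section 2 puts the optimality system into complex form, and Section 3 does the same for the discrete scheme. Section 4 states and proves the estimate. Section 5 contains the example on the Sobolev index. All numbers and formulas quoted from [4] and [13] refer to their first arXiv versions.

## 2. The Stokes optimization problem in complex form

Write $\|\cdot\|$ for the $L^2$ norm and $V^0:=\{\varphi\in V:\operatorname{div}\varphi=0\}$. By standard theory [16], the optimal control is $q=-\alpha^{-1/2}z$, where the state and the rescaled adjoint $(u,z)\in V^0\times V^0$ solve

$$
\begin{aligned}
\nu(\nabla u,\nabla\varphi)+\alpha^{-1/2}(z,\varphi)&=(f,\varphi),\\
\nu(\nabla z,\nabla\varphi)-\alpha^{-1/2}(u,\varphi)&=-\alpha^{-1/2}(u^{\rm d},\varphi)
\end{aligned}
\qquad\forall\varphi\in V^0. \tag{2.1}
$$

Complexify all spaces and operators, with inner products antilinear in the second argument, and set

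$$
y:=u+iz,\qquad \kappa:=\nu^{-1}\alpha^{-1/2},\qquad F:=\nu^{-1}f-i\kappa u^{\rm d}.
$$

The two lines of (2.1), divided by $\nu$, are the real and imaginary parts of

$$
(\nabla y,\nabla\varphi)=(F+i\kappa y,\varphi)\qquad\forall\varphi\in V^0. \tag{2.2}
$$

Let $L^2_\sigma$ be the space of divergence-free $L^2$ fields with zero normal trace. The space $V^0$ is dense in $L^2_\sigma$ [5, Theorem I.2.8]. Hence, for $v\in V^0$ with $\Delta v\in L^2$ and for $g\in L^2$, integration by parts and density give

$$
(\nabla v,\nabla\varphi)=(g,\varphi)\ \ \forall\varphi\in V^0
\quad\Longrightarrow\quad
-(\Delta v,\varphi)=(g,\varphi)\ \ \forall\varphi\in L^2_\sigma. \tag{2.3}
$$

## 3. Discretization

### 3.1. Preliminaries

Let $V_h\times Q_h\subset V\times Q$ be an inf-sup stable finite element pair with mesh size $h$. Equip

$$
V_h^0:=\{\varphi_h\in V_h:(\operatorname{div}\varphi_h,\psi_h)=0\ \ \forall\psi_h\in Q_h\}
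$$

with the inner product $(\nabla\cdot,\nabla\cdot)$. The Stokes projection $S_h:V\to V_h^0$ is the orthogonal projection in this inner product. Errors are measured in the energy norm

$$
|||(u,z)|||^2:=\|\nabla u\|^2+\|\nabla z\|^2=\|\nabla(u+iz)\|^2 .
$$

Every $y_h\in V_h^0$ satisfies $\|\nabla(y-y_h)\|^2=\|\nabla(y-S_hy)\|^2+\|\nabla(S_hy-y_h)\|^2$. The first term is a best-approximation error, so the task is to bound the second.

### 3.2. Fully pressure-robust discretization

Let $\Pi:V\to L^2$ be a real linear operator with

$$
\Pi V_h^0\subset L^2_\sigma. \tag{3.1}
$$

The method of [13] minimizes $\frac12\|\Pi u_h-u^{\rm d}\|^2+\frac\alpha2\|q_h\|^2$ subject to the discrete Stokes equations with right-hand side $(f+q_h,\Pi\varphi_h)$. As in [6], the control space is not discretized. On $V_h^0$ the discrete pressures drop out of the optimality system [13, (3.9)], which leaves the following equations for $(u_h,z_h)\in V_h^0\times V_h^0$:

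$$
\begin{aligned}
\nu(\nabla u_h,\nabla\varphi_h)+\alpha^{-1/2}(\Pi z_h,\Pi\varphi_h)&=(f,\Pi\varphi_h),\\
\nu(\nabla z_h,\nabla\varphi_h)-\alpha^{-1/2}(\Pi u_h,\Pi\varphi_h)&=-\alpha^{-1/2}(u^{\rm d},\Pi\varphi_h)
\end{aligned}
\qquad\forall\varphi_h\in V_h^0. \tag{3.2}
$$

Let $\Pi^\star:L^2\to V_h^0$ be the adjoint of $\Pi:V_h^0\to L^2$, so that

$$
(\nabla\Pi^\star g,\nabla\varphi_h)=(g,\Pi\varphi_h)\qquad\forall\varphi_h\in V_h^0 .
$$

This is the pressure-robust discrete Stokes solver for unit viscosity. With $y_h:=u_h+iz_h$ and $B:=\Pi^\star\Pi$, system (3.2) reads

$$
(1-i\kappa B)\,y_h=\Pi^\star F. \tag{3.3}
$$

The consistency errors of [13] are dual norms on $V_h^0$, and hence the norms of the corresponding Riesz representatives. For real $g\in L^2$ and real $w\in V$ with $\Delta w\in L^2$, they are

$$
\begin{aligned}
\|g\circ\Pi\|_\star&:=\sup_{\varphi_h}\frac{(g,\Pi\varphi_h)}{\|\nabla\varphi_h\|}=\|\nabla\Pi^\star g\|,\\
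\|\Delta w\circ(1-\Pi)\|_\star&:=\sup_{\varphi_h}\frac{(\Delta w,(1-\Pi)\varphi_h)}{\|\nabla\varphi_h\|}=\|\nabla(S_hw+\Pi^\star\Delta w)\|,
\end{aligned} \tag{3.4}
$$

where the suprema are over real $\varphi_h\in V_h^0\setminus\{0\}$. The last equality uses $(\nabla S_hw,\nabla\varphi_h)=-(\Delta w,\varphi_h)$.

### 3.3. Assumptions for the convergence orders

The orders are proved under the assumptions of [13] for a method of order $k\ge1$. Constants hidden in $\lesssim$ do not depend on $h$, $\nu$, $\alpha$ or the functions involved.

- **(A1)** $\|\nabla(w-S_hw)\|\lesssim h^m\|w\|_{H^{m+1}}$ for $w\in V^0\cap H^{m+1}$ and $m\in\{1,k\}$.
- **(A2)** $\|\varphi-\Pi\varphi\|\lesssim h^m\|\varphi\|_{H^m}$ for $\varphi\in V\cap H^m$ and $m\in\{1,k+1\}$.
- **(A3)** $(g,\varphi_h-\Pi\varphi_h)\lesssim h^k\|g\|_{H^{k-1}}\|\nabla\varphi_h\|$ for $g\in H^{k-1}$ and $\varphi_h\in V_h^0$.
- **(A4)** If $g\in L^2$ and $v\in V^0$ satisfy $(\nabla v,\nabla\varphi)=(g,\varphi)$ for all $\varphi\in V^0$, then $\|v\|_{H^2}\lesssim\|g\|$.

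Here (A1) is the standard approximation property of a uniformly inf-sup stable pair of order $k$ [5, Section II.1]. Assumptions (A2) and (A3) are (3.6) and (3.8) of [13], and (A4) is $H^2$-regularity.

## 4. Analysis of the fully pressure-robust method

**Theorem 4.1 (A priori error estimate, Merdon and Wollner).** Assume (3.1).

(a) System (3.2) has a unique solution. If the solution of (2.1) satisfies $\Delta u,\Delta z\in L^2$, then

$$
\begin{aligned}
|||(S_hu-u_h,S_hz-z_h)|||\le{}&\Bigl(\|\Delta u\circ(1-\Pi)\|_\star^2+\|\Delta z\circ(1-\Pi)\|_\star^2\Bigr)^{1/2}\\
&+\frac1{\nu\alpha^{1/2}}\Bigl(\|(1-\Pi S_h)u\circ\Pi\|_\star^2+\|(1-\Pi S_h)z\circ\Pi\|_\star^2\Bigr)^{1/2}.
\end{aligned} \tag{4.1}
$$

(b) Under (A1)–(A4), every real $w\in V^0$ satisfies

$$
\|\Delta w\circ(1-\Pi)\|_\star\lesssim h^k\|\Delta w\|_{H^{k-1}},\qquad
\|(1-\Pi S_h)w\circ\Pi\|_\star\lesssim h^{k+1}\|w\|_{H^{k+1}}, \tag{4.2}
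$$

each whenever its right-hand side is finite.

**Remark 4.2.** This is [13, Lemma 4.1] with one correction. The second bound in (4.2) is printed there with $\|w\|_{H^k}$, although the proof given there yields $\|w\|_{H^{k+1}}$. Section 5 shows that the printed version is false in general.

Two assumptions are stated here in the form in which [13] uses them. The zero normal trace in (3.1) is implicit in its identity $(\nabla p,\Pi\varphi_h)=0$. The norm $H^{1+m}$ printed in [13, (3.6)] is used there as $H^m$.

*Proof of Theorem 4.1.* (a) For $x\in V_h^0$, the number $(\nabla Bx,\nabla x)=\|\Pi x\|^2$ is real. Therefore

$$
\|\nabla(1-i\kappa B)x\|^2=\|\nabla x\|^2+\kappa^2\|\nabla Bx\|^2\ge\|\nabla x\|^2. \tag{4.3}
$$

In particular, $1-i\kappa B$ is invertible on the finite-dimensional space $V_h^0$, and (3.3) has a unique solution.

By (2.2), (2.3) and (3.1), we have $\Pi^\star F=-\Pi^\star(\Delta y+i\kappa y)$. Subtracting (3.3) from $(1-i\kappa B)S_hy$ thus gives

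$$
(1-i\kappa B)(S_hy-y_h)=\bigl(S_hy+\Pi^\star\Delta y\bigr)+i\kappa\,\Pi^\star\bigl(y-\Pi S_hy\bigr). \tag{4.4}
$$

By (4.3), the left-hand side has energy norm at least $\|\nabla(S_hy-y_h)\|$. Since $S_h$, $\Pi$ and $\Pi^\star$ are real, (3.4) shows that the energy norms of the two terms on the right are exactly the two summands in (4.1). The triangle inequality proves (a).

(b) The first bound is (A3) with $g=\Delta w$. For the second, write

$$
d:=w-\Pi S_hw=\varepsilon+r,\qquad \varepsilon:=w-S_hw,\qquad r:=(1-\Pi)(w-\varepsilon).
$$

By (A1) and (A2), both $h\|\nabla\varepsilon\|$ and $\|r\|$ are $\lesssim h^{k+1}\|w\|_{H^{k+1}}$.

Let $v\in V^0$ be the Stokes solution in (A4) for $g=d$. Since $d\in L^2_\sigma$ by (3.1), it is an admissible test function in (2.3). Integration by parts, the identity $(\nabla S_hv,\nabla\varepsilon)=0$, (A1) and (A4) yield

$$
\|d\|^2=-(\Delta v,d)=(\nabla(v-S_hv),\nabla\varepsilon)-(\Delta v,r)
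\lesssim\bigl(h\|\nabla\varepsilon\|+\|r\|\bigr)\|d\|.
$$

Hence

$$
\|w-\Pi S_hw\|\lesssim h^{k+1}\|w\|_{H^{k+1}}. \tag{4.5}
$$

Finally, (A2) and the Friedrichs inequality give $\|\Pi\varphi_h\|\lesssim\|\nabla\varphi_h\|$, so that $\|d\circ\Pi\|_\star\lesssim\|d\|$. ∎

The same identity gives a bound with a milder dependence on small $\nu$ and $\alpha$. For conforming methods, this scaling in $\alpha$ is known from [4, Remark 3.3].

**Corollary 4.3 (Dependence on the parameters).** Under the assumptions of Theorem 4.1(a), the second summand in (4.1) can be replaced by $(\kappa/2)^{1/2}\|y-\Pi S_hy\|$. If, in addition, (A1)–(A4) hold and $u,z\in H^{k+1}$, then

$$
|||(u-u_h,z-z_h)|||\lesssim\bigl(h^k+\nu^{-1/2}\alpha^{-1/4}h^{k+1}\bigr)\bigl(\|u\|_{H^{k+1}}+\|z\|_{H^{k+1}}\bigr).
$$

*Proof.* Let $g:=y-\Pi S_hy$ and $x:=(1-i\kappa B)^{-1}\Pi^\star g$. Testing with $x$ gives $\|\nabla x\|^2-i\kappa\|\Pi x\|^2=(g,\Pi x)$. Taking moduli, we obtain

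$$
\sqrt{2\kappa}\,\|\nabla x\|\,\|\Pi x\|\le\bigl(\|\nabla x\|^4+\kappa^2\|\Pi x\|^4\bigr)^{1/2}\le\|g\|\,\|\Pi x\|.
$$

If $\Pi x=0$, then $x=0$. So $\kappa\|\nabla x\|\le(\kappa/2)^{1/2}\|g\|$ in every case. By (4.4),

$$
S_hy-y_h=(1-i\kappa B)^{-1}(S_hy+\Pi^\star\Delta y)+i\kappa x,
$$

and (4.3) gives the first claim. The second follows from (A1), (4.2) and (4.5). ∎

## 5. An example on the Sobolev index

This section is not needed for the proof above. It shows that $\|w\|_{H^{k+1}}$ cannot be replaced by $\|w\|_{H^k}$ in (4.2) when $k=1$.

Take $\Omega=(0,1)^2$, where (A4) holds [8], and the piecewise affine divergence-free element on Powell–Sabin splits of uniform meshes [17]. Then $V_h^0\subset V^0$, and (3.1) and (A1)–(A3) hold with $\Pi=1$ and $k=1$. Fix $\psi\in C_c^\infty(\Omega)$ with $\psi=x_2^3/3$ on some disc, and set

$$
v:=(\partial_2\psi,-\partial_1\psi),\qquad g:=-\Delta v,\qquad w:=v-S_hv .
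$$

All three fields lie in $V^0$, and $S_hw=0$. On each triangle inside the disc, $\partial_2w_1$ equals $2x_2$ minus a constant. Thus $\|\nabla w\|\ge ch$ for small $h$, with $c>0$ independent of $h$.

Put $N:=\|(1-\Pi S_h)w\circ\Pi\|_\star$. The Friedrichs inequality and (4.5), applied to $g$, give

$$
\|\nabla w\|^2=(\nabla w,\nabla v)=(w,S_hg)+(w,g-S_hg)\le N\|\nabla g\|+Ch^2\|\nabla w\|,
$$

with $C$ independent of $h$. Hence $N\ge c'h\|w\|_{H^1}$ for small $h$ and some $c'>0$. This rules out $N\lesssim h^2\|w\|_{H^1}$.

Restricting the claim to smooth $w$ does not help. For fixed $h$ both sides are continuous on $V^0$, in which smooth fields are dense.
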